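\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{Example}
\def\mv{{\mathcal V}}
\def\mw{{\mathcal W}}
\def\ms{{\mathcal S}}
\def\md{{\mathcal D}}
\def\mn{{\mathcal N}}
\def\mf{{\mathcal F}}
\def\E{\mathbb{E}}
\def\hd{\mathsf{h}}
\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}
\def\bG{\mathbf{G}}
\def\bH{\mathbf{H}}
\def\bT{\mathbf{T}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}

\begin{document}
\title{Worst-Case Power and Bandwidth Gaps for Slepian-Wolf Coding Over Gaussian Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much extra power or bandwidth turns the cut-set conditions for multicasting discrete memoryless correlated sources into sufficient conditions. The network has $V$ full-duplex single-antenna nodes, fixed gains known to all nodes, and independent Gaussian noises. It is shown that multiplying the power by $O(V^2\log V)$ always suffices, at unchanged bandwidth and regardless of the gains and of the source distribution. Conversely, we construct sources and networks that satisfy the cut-set conditions, but for which every reliable code needs at least $V^2/16-1$ times the energy, at any bandwidth. The worst-case power gap is therefore $20\log_{10}V+O(\log\log V)$ dB. At unchanged power, the worst-case bandwidth expansion lies between $V^2/16-1$ and $V(V-1)$, whereas $V-1$ suffices for a single source without side information. If the cut-set conditions hold with independent inputs, the worst-case power factor is between $\Omega(V)$ and $O(V\log V)$. The coding scheme runs quantize-and-forward at $O(\log V)$ power levels, and carries all weaker traffic on digital links that are opened by deleting a few digits of the transmitted symbols. The converse combines pairwise independent sources with a sum constraint for relays that listen at widely separated signal-to-noise ratios.
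\end{abstract}

\section{Introduction}
Suppose that a field of sensors must deliver all of its readings, without loss, to several collection points over a wireless network. The statistics of the readings are set by nature. The designer cannot lower their entropies, and can only spend more power or more bandwidth. Cut-set conditions give a lower bound on what must be spent. This leads to the following problem:

\emph{Given correlated sources that satisfy the cut-set conditions of a Gaussian relay network with $V$ nodes, by what factor must the power, or the bandwidth, be increased in the worst case before the sources can be multicast reliably?}

Tuncel \cite{tuncel} found the exact conditions for broadcasting a source to receivers with side information, and related results for multiple access channels appear in \cite{gunduz}. Yassaee and Aref \cite{ya} treated general cooperative relay networks. They proved that the cut-set conditions are tight for Aref networks and for linear finite-field networks. For Gaussian networks they proved that multicasting is feasible when each cut exceeds the relevant conditional entropy by a number of bits linear in $V$ \cite[Theorem 3]{ya}. For independent messages, such a statement approximates the capacity region, because each message can give up some bits and a slow message can be dropped. A source can do neither. The condition of \cite{ya} fails as soon as one relevant cut carries less than $V-1$ bits, and the power needed to restore it is not within any fixed factor of the cut-set bound.

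The approximation of Gaussian networks has mostly been studied for messages. Additive gaps linear in $V$ were obtained in \cite{adt,ya,nnc,od}, and this order cannot be improved \cite{co,wo}. Kolte, \"Ozg\"ur and El Gamal \cite{koe} reduced the gap for cuts of low rank by quantizing well above the noise level. For a single message, multiplicative approximations of the rate are given in \cite{adt} and, for diamond networks, in \cite{nd}, which uses the bursty transmission of Schein \cite{schein}. With a single message there is only one rate to match, so the scheme and its duty cycle can be tuned to that rate. Correlated sources impose many constraints at once, of arbitrarily different sizes, and side information makes them differ among destinations. Reserving time for the small constraints does not solve the problem. It removes a fraction of the capacity of the large cuts, which is unbounded, and no fixed power factor makes up for that. We know of no earlier bound on the power ratio for correlated sources that is uniform in the gains and the sources.

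In this paper, we determine the worst-case factor up to a constant for bandwidth and up to $O(\log V)$ for power. We assume full-duplex single-antenna nodes, independent noises and known fixed gains. We first construct a two-hop network with weak links on which the cut-set conditions underestimate the energy by a factor of about $V^2/16$. One factor of order $V$ arises because the conditions allow beamforming, which pairwise independent sources cannot produce. The other arises because a transmitter can serve many receivers with unequal side information at no extra cost, but must pay for each of them separately if a relay with a weak outgoing link stands in front of each. We prove this for arbitrary relay operations, starting from a reverse hypercontractive estimate of Liu and \"Ozg\"ur \cite{lo}.

We then give a scheme whose power is within $O(V^2\log V)$ of the cut-set bound for every such network and every source. It uses the distinguishability argument of \cite{adt}, lattice quantizers as in \cite{od}, the coarse resolution of \cite{koe}, bursts as in \cite{schein,nd}, and the outer code of \cite{tuncel}. These tools handle one order of magnitude of cut values at a time, with a separate cost in power for each. The additional step is to serve all cuts below $(2V)^{-4}$ together. For a small fraction of the time, every node deletes those digits of its symbol that would arrive near the noise level of one chosen receiver. This is a form of lattice alignment at a single receiver \cite{bpt}. It opens a reliable digital link to that receiver, and costs the strong cuts a bounded amount of information however large the gains are.

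Section \ref{sec:2} fixes the model and quotes two tools. Section \ref{sec:3} proves the converse. Section \ref{sec:4} develops two coding lemmas, which Section \ref{sec:5} uses to prove the sufficient conditions. Section \ref{sec:6} derives the worst-case gaps, and Section \ref{sec:7} lists what remains open.

\section{Preliminaries and Definitions}\label{sec:2}
\subsection{Notation}
Logarithms are natural unless a base is shown. We write $H(\cdot)$ for entropy, $\hd(\cdot)$ for differential entropy and $[x]^+=\max\{x,0\}$. For a set $\ms$ of nodes, $X_{\ms}=(X_v:v\in\ms)$. Boldface letters denote blocks of symbols or matrices. A \emph{standard} Gaussian vector has i.i.d.\ $\mathcal{CN}(0,1)$ entries. In $o(n)$ terms the network and the sources are held fixed.

\subsection{Dithered Lattice Quantizers}
Let $\Lambda$ be a lattice in $\mathbb{C}^n=\mathbb{R}^{2n}$, and let $\bD$ and $\bE$ be uniform on its Voronoi cell, independent of each other and of a pair $(\bY,T)$ with $\E\|\bY\|^2<\infty$. If $O$ is the lattice point nearest to $\bY+\bD$, then \cite{zf92}
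\begin{equation}\label{eq:dither}
H(O|\bD,T)=\hd(\bY+\bE|T)-\hd(\bE).
\end{equation}
Applied to a product lattice, this identity also covers several nodes that quantize with independent dithers. For each $Q>0$ there is a sequence of lattices with \cite{zf96}
\begin{equation}\label{eq:good}
\E\|\bE\|^2=nQ,\qquad \hd(\bE)=n\log(\pi eQ)-o(n).
\end{equation}

\subsection{Reverse Hypercontractivity}
Let $\bZ$ be standard Gaussian and $0<\rho<1$. For a bounded positive function $f$, put $f_\rho(\mathbf z)=\E f(\rho\mathbf z+\sqrt{1-\rho^2}\,\bZ)$. Borell's inequality \cite{borell} (see also \cite[Lemma 2]{lo}) gives
\begin{equation}\label{eq:borell}
\E\log f_\rho(\bZ)\ge\frac{1}{1-\rho^2}\log\E\big[f(\bZ)^{1-\rho^2}\big].
\end{equation}

\subsection{System Model}
The set of nodes is $\mv=\{1,\dots,V\}$, $V\ge2$. Node $v$ receives
\[
Y_v=\sum_{u\ne v}h_{u,v}X_u+Z_v .
\]
The complex gains $h_{u,v}$ are fixed and known to all nodes. The noises are $\mathcal{CN}(0,1)$, independent across nodes and time. Node $v$ observes $U_v$, where $U_{\mv}$ is a set of discrete memoryless correlated sources (DMCS) on finite alphabets. At a node without a source, $U_v$ is constant. Each node in a non-empty set $\md\subseteq\mv$ must recover all the sources.

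\begin{definition}\label{def:feas}
A code for $k$ source symbols and $r$ channel uses lets each input $X_{v,t}$ be a function of $(U_v^k,Y_v^{t-1})$, and lets each $d\in\md$ estimate $U_{\mv}^k$ from $(U_d^k,Y_d^r)$. Multicasting is \emph{feasible at $(P,\beta)$} if there is a sequence of codes with $k\to\infty$, $\limsup r/k\le\beta$, $\sum_{t\le r}\E|X_{v,t}|^2\le rP$ for every $v$, and vanishing error probability.
\end{definition}

The case $\beta=1$ is the problem of \cite{ya}. The product $\beta P$ is the energy that a node may spend per source symbol. By a diagonal argument, feasibility at $(P,\beta')$ for all $\beta'>\beta$ implies feasibility at $(P,\beta)$.

A \emph{cut} is a non-empty set $\mw\subset\mv$ whose complement contains a destination. Let $\bH_{\mw}$ be the matrix of gains from $\mw$ to $\mw^C$, and define
\[
C_s(\mw)=\log\det\big(I+s\bH_{\mw}\bH_{\mw}^*\big).
\]

\begin{lemma}\label{le:cuts}
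For every non-empty proper subset $\mw$ of $\mv$:
\begin{enumerate}
\item if $\E|X_v|^2\le P$ for all $v$, then $I(X_{\mw};Y_{\mw^C}|X_{\mw^C})\le C_{VP}(\mw)$;
\item if $s\ge1$, then $C_s(\mw)\ge\log\big(1+s(e^{C_1(\mw)}-1)\big)$;
\item $C_s(\mw)\le\sum_{u\in\mw,\,v\in\mw^C}\log(1+s|h_{u,v}|^2)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The covariance matrix of $X_{\mw}$ has trace at most $VP$, so it is dominated by $VP\cdot I$. The Gaussian maximum entropy bound gives 1). The determinant is a polynomial in $s$ with non-negative coefficients and constant term one, which gives 2). Part 3) follows from Hadamard's inequality and $1+\sum a_i\le\prod(1+a_i)$ for $a_i\ge0$.
\end{IEEEproof}

\section{Necessary Conditions for Reliable Multicasting}\label{sec:3}
We say that the \emph{cut-set conditions hold at power $P$} if there is one joint input distribution with $\E|X_v|^2\le P$ for all $v$ such that
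\begin{equation}\label{eq:cs}
H(U_{\mw}|U_{\mw^C})\le I(X_{\mw};Y_{\mw^C}|X_{\mw^C})\qquad\text{for every cut }\mw .
\end{equation}
These are the necessary conditions of \cite[Proposition 1]{ya} for feasibility at $(P,1)$, written with the weak inequalities that Fano's inequality yields. Among independent inputs, Gaussian ones maximize all cuts simultaneously. We say that the \emph{independent-input conditions hold at power $P$} if
\begin{equation}\label{eq:ind}
H(U_{\mw}|U_{\mw^C})\le C_P(\mw)\qquad\text{for every cut }\mw .
\end{equation}
This section shows that both sets of conditions can be far from sufficient.

\begin{theorem}\label{thm:conv}
Let $V\ge4$.
\begin{enumerate}
\item There are a network with $V$ nodes and a DMCS that satisfy the cut-set conditions at power $1$, for which feasibility at $(P,\beta)$ requires $\beta P\ge V^2/16-1$.
\item There are a network with $V$ nodes and a DMCS that satisfy the independent-input conditions at power $1$, for which feasibility at $(P,\beta)$ requires $\beta P\ge V/2-2$.
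\end{enumerate}
\end{theorem}

\subsection{A Sum Constraint for Relays at Different Signal Levels}
Let $\bT$ be a random vector in $\mathbb{C}^r$ with $\sigma=\E\|\bT-\E\bT\|^2<\infty$. A \emph{relay at level $g$} observes $\bY=\sqrt g\,\bT+\bZ$ and produces, at the far end of its outgoing link, $\bG=\varphi(\bY)+\tilde\bZ$. Here $\varphi$ is any measurable map with $\E\|\varphi(\bY)\|^2<\infty$, and $\bZ,\tilde\bZ$ are standard Gaussian, independent of each other and of $\bT$. The next lemma says that $\bG$ is of little use to someone who already observes $\bT$ at a much higher level. For a discrete relay message, the corresponding estimate is a step in the proof of \cite[Lemma 4]{lo}.

\begin{lemma}\label{le:rhc}
Let $b>g$ and $\bY'=\sqrt b\,\bT+\bZ'$, where $\bZ'$ is standard Gaussian and independent of all the above. Then
\[
I(\bT;\bG|\bY')\le\frac{g}{b-g}\,I(\bY;\bG|\bT).
\]
\end{lemma}
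\begin{IEEEproof}
See Appendix \ref{app:rhc}.
\end{IEEEproof}

\begin{proposition}\label{pro:sum}
Let $K\ge2$, and consider $m$ relays at positive levels $g_1,\dots,g_m$ with $g_{j+1}=K^2g_j$. Then
\begin{equation}\label{eq:sum}
\sum_{j=1}^m\frac{I(\bT;\bG_j)}{g_j}\le\Big(1+\frac mK\Big)\sigma+\frac1{K-1}\sum_{j=1}^m\frac{I(\bY_j;\bG_j)}{g_j}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Put $i(s)=I(\bT;\sqrt s\,\bT+\bZ)$ and $g_{m+1}=K^2g_m$. The function $i$ is non-decreasing and concave \cite{gsv}, and $i(s)\le r\log(1+s\sigma/r)\le s\sigma$. Fix $j$ and take $\bY'$ at level $b=Kg_j$. Then
\begin{align}
I(\bT;\bG_j)&=I(\bY';\bG_j)+I(\bT;\bG_j|\bY')\label{s1}\\
&\le I(\bY';\bY_j)+\frac{I(\bY_j;\bG_j)}{K-1}\label{s2}\\
&=i(g_j)+i(b)-i(b+g_j)+\frac{I(\bY_j;\bG_j)}{K-1},\label{s3}
\end{align}
where \eqref{s1} and \eqref{s2} use the Markov chain $\bY'-\bT-\bY_j-\bG_j$ and Lemma \ref{le:rhc}. Equality \eqref{s3} holds because $\bY'$ and $\bY_j$ are independent given $\bT$, and are together equivalent to one observation at level $b+g_j$. Since $b+g_j\le g_{j+1}$, concavity gives
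\[
\frac{i(b+g_j)-i(b)}{g_j}\ge\frac{i(g_{j+1})-i(b)}{g_{j+1}-b}\ge\frac{i(g_{j+1})-i(b)}{g_{j+1}}\ge\frac{i(g_{j+1})}{g_{j+1}}-\frac\sigma K .
\]
Therefore
\[
\frac{I(\bT;\bG_j)}{g_j}\le\frac{i(g_j)}{g_j}-\frac{i(g_{j+1})}{g_{j+1}}+\frac\sigma K+\frac{I(\bY_j;\bG_j)}{(K-1)g_j}.
\]
When we sum over $j$, the first two terms telescope to at most $i(g_1)/g_1\le\sigma$.
\end{IEEEproof}

\begin{remark}
Without its terms in $K$, \eqref{eq:sum} is the energy constraint for sending \emph{private} messages over a Gaussian broadcast channel at low signal-to-noise ratio. Here it applies although the relays need not decode and the information they forward may be common.
\end{remark}

\subsection{Proof of Theorem \ref{thm:conv}}
\subsubsection*{The network}
There are $N\ge2$ transmitters $1,\dots,N$, relays $a_1,\dots,a_m$ and destinations $d_1,\dots,d_m$. Let $\lambda=(N^2-1)/2$, and let the levels $g_j$ be as in Proposition \ref{pro:sum}. The only non-zero gains are those in
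\[
Y_{a_j}=\sqrt{g_j}\,(X_1+\dots+X_N)+Z_{a_j},\qquad Y_{d_j}=\sqrt{\lambda g_j}\,X_{a_j}+Z_{d_j}.
\]
Put $\epsilon_j=\log(1+\lambda g_j)$, and take $g_m$ small enough that $\epsilon_m\le1$.

\subsubsection*{The sources}
Let $q\ge N$ be a prime and let $A=(A_0,A_1)$ be uniform on $\mathbb F_q^2$. Transmitter $u$ observes
\[
U_u=A_0+uA_1 .
\]
Any two of these sources are independent and together determine $A$. The relays have no sources. Let $\Theta=(\Theta_1,\dots,\Theta_m)$ be independent bits, independent of $A$, with $\Pr(\Theta_j=1)=\epsilon_j/(2\log q)$. Destination $d_j$ observes $\Theta$, and observes $A$ as well whenever $\Theta_j=0$. Thus $H(A|U_{d_j})=\epsilon_j$.

\subsubsection*{The cut-set conditions}
Let $X_u=(X_0'+X_u')/\sqrt2$ for $u\le N$, where $X_0',\dots,X_N'$ and the relay inputs are i.i.d.\ $\mathcal{CN}(0,1)$. The destinations are silent. The sum $T=X_1+\dots+X_N$ has
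\[
\mathrm{Var}(T)=\frac{N(N+1)}2\ge\lambda,\qquad \mathrm{Var}(T|X_u)=\frac{(N-1)^2}4+\frac{N-1}2=\frac\lambda2 .
\]
Consider a cut with $d_j\in\mw^C$. Every source is a function of $(A,\Theta)$, and $d_j$ knows $\Theta$. Hence $H(U_{\mw}|U_{\mw^C})$ is at most $\epsilon_j$, $\epsilon_j/2$ or $0$, according as $\mw^C$ contains no transmitter, one transmitter or more than one.

If $a_j\in\mw$, the link from $a_j$ to $d_j$ alone makes the right side of \eqref{eq:cs} at least $\epsilon_j$. If $a_j\in\mw^C$, the output $Y_{a_j}$ alone makes it at least $\log(1+\lambda g_j)=\epsilon_j$ when $\mw^C$ contains no transmitter, and at least $\log(1+\lambda g_j/2)\ge\epsilon_j/2$ when it contains one. So \eqref{eq:cs} holds at power $1$.

\subsubsection*{The energy of a reliable code}
Take codes as in Definition \ref{def:feas}, and set $\bT=\sum_{u\le N}X_u^r$, $\bY_j=Y_{a_j}^r$ and $\bG_j=Y_{d_j}^r$. A transmitter hears only its own noise, so $X_u^r$ is a function of $(U_u^k,Z_u^r)$. The transmitted blocks are therefore pairwise independent, and $\sigma\le NrP$. The capacity of the second hop gives $I(\bY_j;\bG_j)\le r\lambda g_jP$. By Fano's inequality and data processing,
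\[
k\epsilon_j-o(k)\le I(A^k;\bG_j|U_{d_j}^k)\le I(U_{\mv}^k;\bG_j)\le I(\bT;\bG_j).
\]
Substituting these bounds in \eqref{eq:sum} and letting $k\to\infty$, we obtain
\begin{equation}\label{eq:energy}
\sum_{j=1}^m\frac{\log(1+\lambda g_j)}{g_j}\le\beta P\Big[N\Big(1+\frac mK\Big)+\frac{m\lambda}{K-1}\Big].
\end{equation}
For large $K$ and small $g_m$, the resulting lower bound on $\beta P$ is arbitrarily close to $m\lambda/N$. Choose $m=\lfloor V/4\rfloor$ and $N=V-2m$. Then $mN\ge(V^2-9)/8$ and $m/N\le1/2$, so
\[
\frac{m\lambda}N=\frac12\Big(mN-\frac mN\Big)\ge\frac{V^2-13}{16}>\frac{V^2}{16}-1 .
\]
This proves part 1).

For part 2), use a single transmitter that observes $A$, with $q=2$, $N=\lambda=1$ and $m=\lfloor(V-1)/2\rfloor$. Add an isolated node if $V$ is even. Consider a cut with $d_j\in\mw^C$. If the transmitter is in $\mw^C$, the conditional entropy is zero. Otherwise it is at most $\epsilon_j$, and one of the two links leading to $d_j$ crosses the cut, so $C_1(\mw)\ge\epsilon_j$. Hence \eqref{eq:ind} holds at power $1$. The derivation of \eqref{eq:energy} is unchanged, and it gives a lower bound on $\beta P$ arbitrarily close to $m\ge V/2-1$. \hfill$\square$

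\section{Random Relaying Over Digital Networks}\label{sec:4}
Our scheme runs several relaying codes side by side. None of them needs to deliver a whole source, and a given code may be useless to some destinations. We therefore measure each code by mutual information, which cannot be negative, and decode only once, at the end.

\begin{definition}
A \emph{digital network} on $\mv$ is a memoryless network with inputs $X_v$, an i.i.d.\ state $D$ known to all nodes, and outputs $O_v$ in countable sets. It comes with a product input distribution $\prod_vp(x_v)$, independent of $D$, under which $H(O_{\mv}|D)<\infty$. Its cut entropies and its noise entropy are
\[
\phi(\mw)=H(O_{\mw^C}|X_{\mw^C},D),\qquad \nu=H(O_{\mv}|X_{\mv},D).
\]
\end{definition}

\begin{example}\label{ex:links}
Suppose that for each ordered pair $(u,v)$, node $u$ sends an independent word, uniform on a set of size $e^{nc_{u,v}+o(n)}$, and node $v$ estimates it with error probability $o(1)$. Let the inputs be the words and the outputs be the estimates. Fano's inequality gives $\nu=o(n)$ and
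\[
\phi(\mw)-\nu\ge n\sum_{u\in\mw,\,v\in\mw^C}c_{u,v}-o(n).
\]
\end{example}

The \emph{random relaying code} of length $B$ is defined as follows. The nodes hold independent labels $M_v$, uniform on $\{1,\dots,L\}$, where $L=\lceil e^{BH(O_{\mv}|D)}\rceil$. A table assigns an independent sample of $p(x_v)$ to every index $(v,b,m_v,o_v^{b-1})$. In use $b$, node $v$ sends the entry with index $(v,b,M_v,O_v^{b-1})$. Let $\Omega$ consist of the table and the states $D^B$. The following lemma is an entropy form of the distinguishability argument of \cite{adt}. The network may have cycles.

\begin{lemma}\label{le:relay}
For every node $d$ and every non-empty $\ms\subseteq\mv\setminus\{d\}$, as $B\to\infty$,
\[
I(M_{\ms};O_d^B|M_{\ms^C},\Omega)\ge B\Big[\min_{\mw\supseteq\ms:\,d\notin\mw}\phi(\mw)-\nu\Big]^+-o(B).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:relay}.
\end{IEEEproof}

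The second lemma attaches the sources to the labels, in the manner of \cite{tuncel,gunduz}.

\begin{lemma}\label{le:outer}
Fix $P,\beta>0$. Suppose that for every $\delta>0$ there is a protocol on the Gaussian network with the following properties. It has independent uniform labels $M_v$ on finite sets and common randomness $\Omega$ independent of them. It takes $r_0$ channel uses, and expected energy at most $r_0P$ at each node. It leaves each $d\in\md$ with an observation $G_d$ such that
\begin{equation}\label{eq:outer}
\frac{\beta}{r_0}\,I(M_{\ms};G_d|M_{\ms^C},\Omega)\ge H(U_{\ms}|U_{\ms^C})-\delta\qquad\text{for all }\ms\subseteq\mv\setminus\{d\}.
\end{equation}
Then multicasting is feasible at $(P,\beta)$, without common randomness.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:outer}.
\end{IEEEproof}

\section{Feasibility Constraints Without an Additive Gap}\label{sec:5}
We can now state the sufficient conditions. Define
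\[
\gamma_V=256\,(V+1)\log_2(4V).
\]

\begin{theorem}\label{thm:ach}
For any network, destination set and DMCS in the model of Section \ref{sec:2}, if
\[
H(U_{\mw}|U_{\mw^C})\le\log\det\big(I+P\bH_{\mw}\bH_{\mw}^*\big)\qquad\text{for every cut }\mw,
\]
where $P>0$, then multicasting is feasible at $(\gamma_VP,1)$.
\end{theorem}

\begin{remark}
The signalling used in the proof depends only on $P$ and the gains. The sources enter only through the outer code of Lemma \ref{le:outer}. The scheme thus has the operational separation property of \cite{tuncel,ya}.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
By rescaling the gains we may take $P=1$. Put
\[
J=\lceil4\log_2(2V)\rceil,\qquad \tau=2^{-J},\qquad s_j=64\cdot2^j\quad(1\le j\le J).
\]
Let $\alpha_1=\frac12+\tau$ and $\alpha_j=2^{-j}$ for $2\le j\le J$, so that $\sum_j\alpha_j=1$. The following lemma is proved in Subsection \ref{sub:block}.

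\begin{lemma}\label{le:block}
Let $n$ be a large multiple of $2^J$. A block of $n$ channel uses, with expected energy at most $n\gamma_V$ per node, can implement one use of each of $J+1$ digital networks $\mn_0,\dots,\mn_J$. Here the inputs of all these networks are independent, and the transition law of each network is obtained by averaging over the inputs of the others. For every cut $\mw$,
\begin{align}
\phi_0(\mw)-\nu_0&\ge n\min\{C_1(\mw),\tau\}-o(n),\label{eq:n0}\\
\phi_j(\mw)-\nu_j&\ge\alpha_jn\big(C_{s_j}(\mw)-2\big),\qquad 1\le j\le J.\label{eq:nj}
\end{align}
\end{lemma}

Over $B$ blocks, run a random relaying code on every $\mn_j$, with independent labels $M^{(j)}_{\mv}$ and independent $\Omega^{(j)}$. The table entries of block $b$ are read for the first time in that block. Hence, given $M^{(j)}_{\mv}$, $\Omega^{(j)}$ and the earlier outputs of $\mn_j$, the inputs of the other networks in block $b$ are independent samples of their input distributions. Each $\mn_j$, viewed alone, is therefore the memoryless network of Lemma \ref{le:block}, and Lemma \ref{le:relay} applies to it.

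Let $M_v$, $\Omega$ and $G_d$ collect the labels of $v$, the common randomness and the outputs of $d$ over all $J+1$ networks. Since the labels are independent of each other and of $\Omega$,
\begin{equation}\label{eq:add}
I(M_{\ms};G_d|M_{\ms^C},\Omega)\ge\sum_{j=0}^JI\big(M^{(j)}_{\ms};(O^{(j)}_d)^B\,\big|\,M^{(j)}_{\ms^C},\Omega^{(j)}\big).
\end{equation}
Fix $d\in\md$ and a non-empty $\ms\subseteq\mv\setminus\{d\}$, and let
\[
F=\min_{\mw\supseteq\ms:\,d\notin\mw}C_1(\mw).
\]
We have $H(U_{\ms}|U_{\ms^C})\le H(U_{\mw}|U_{\mw^C})$ whenever $\ms\subseteq\mw$, so $H(U_{\ms}|U_{\ms^C})\le F$. Take $n$ large and then $B$ large. By \eqref{eq:n0}--\eqref{eq:add}, Lemma \ref{le:relay} and part 2) of Lemma \ref{le:cuts},
\[
\frac{I(M_{\ms};G_d|M_{\ms^C},\Omega)}{nB}\ge\Psi(F)-\delta,
\]
where
\[
\Psi(F)=\min\{F,\tau\}+\sum_{j=1}^J\alpha_j\Big[\log\big(1+s_j(e^F-1)\big)-2\Big]^+ .
\]
We check that $\Psi(F)\ge F$ in three cases.
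\begin{enumerate}
\item If $F\le\tau$, the first term equals $F$.
\item If $\tau<F<1$, choose $j\in\{1,\dots,J\}$ with $2^{-j}\le F<2^{1-j}$. Then $s_j(e^F-1)\ge64$, and the $j$th summand is at least $2^{-j}(\log64-2)>2^{1-j}>F$.
\item If $F\ge1$, then $s_j(e^F-1)\ge128(e^F-1)\ge64e^F$ for every $j$. Every bracket exceeds $F$, and the $\alpha_j$ add up to one.
\end{enumerate}
Thus \eqref{eq:outer} holds with $\beta=1$ and $r_0=nB$, and Lemma \ref{le:outer} completes the proof.
\end{IEEEproof}

\subsection{Digital Links Inside a Quantized Transmission (Proof of Lemma \ref{le:block})}\label{sub:block}
\subsubsection*{Segments}
Divide the block into $J$ segments of lengths $n_j=\alpha_jn$. Segment $j$ carries $\mn_j$. The input of node $v$ to $\mn_j$ is a vector $\bX_v\in\mathbb{C}^{n_j}$ with i.i.d.\ $\mathcal{CN}(0,p_j)$ entries, where $p_j=(V+1)s_j$. The node transmits this vector, apart from the changes in segment $1$ described below. Its output $O_v$ is the dithered lattice quantization of everything it receives in the segment. The lattices satisfy \eqref{eq:good} with $Q=V$, and the independent dithers form the state of $\mn_j$.

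\subsubsection*{Slots and link codebooks}
For each ordered pair with $h_{u,v}\ne0$, put $c_{u,v}=\min\{|h_{u,v}|^2,\tau\}$ and mark a slot of $\lceil2nc_{u,v}\rceil$ channel uses in segment $1$. The slots are disjoint. For large $n$ their total length is at most $2nV^2\tau<n_1$.

By the Gilbert-Varshamov bound, long binary codes with relative distance $1/40$ and rate above $1/2$ nat per symbol exist. Assign to the slot of $(u,v)$ such a code with $\lceil e^{nc_{u,v}}\rceil$ words. The input of $u$ to $\mn_0$ consists of one uniformly chosen word for each of its slots.

\subsubsection*{Encoding in the slot of $(u,v)$}
For a real number $x$, write
\[
|x|=12\,l+\frac iV+f,\qquad l\in\{0,1,\dots\},\quad i\in\{0,\dots,12V-1\},\quad 0\le f<\frac1V,
\]
and delete the middle digit by setting $\psi(x)=\mathrm{sgn}(x)(12\,l+f)$. The map $\psi$ is odd, $|\psi(x)|\le|x|$, and $\psi(x)$ is at distance less than $1/V$ from $12\mathbb Z$. Moreover, $x-\psi(x)$ takes fewer than $24V$ values.

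In each channel use of the slot, every node $w\ne v$ with $h_{w,v}\ne0$ replaces its symbol $X_w$ by
\[
\tilde X_w=h_{w,v}^{-1}\Big(\psi\big(\mathrm{Re}(h_{w,v}X_w)\big)+\sqrt{-1}\;\mathrm{Im}(h_{w,v}X_w)\Big).
\]
Node $u$ also adds $6a/h_{u,v}$, where $a\in\{0,1\}$ is the current bit of its word.

\subsubsection*{Decoding in the slot of $(u,v)$}
Node $v$ receives
\[
\mathrm{Re}\,Y_v\equiv6a+\zeta+\mathrm{Re}\,Z_v\pmod{12},\qquad|\zeta|<1 .
\]
It decides on $a$ by choosing the nearer of $12\mathbb Z$ and $6+12\mathbb Z$. Whatever the other symbols are, this decision is correct unless $|\mathrm{Re}\,Z_v|>2$. These events are independent over time and have probability $\mathrm{erfc}(2)<1/200$. The code corrects any fraction of errors below $1/80$, so the word is decoded with error probability $o(1)$. The decoded words are the outputs of $\mn_0$. By part 3) of Lemma \ref{le:cuts},
\[
\sum_{u\in\mw,\,v\in\mw^C}\min\{|h_{u,v}|^2,\tau\}\ge\min\{C_1(\mw),\tau\},
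\]
and Example \ref{ex:links} gives \eqref{eq:n0}.

\subsubsection*{Energy}
We have $|\tilde X_w|\le|X_w|$. Also, $\tilde X_u$ has mean zero and is independent of $a$, so the added term raises the expected energy by at most $36/|h_{u,v}|^2$ per use. Over all slots of $u$, this is at most $72n(V-1)+O(1)$, which is at most $72nV$ for large $n$. The average power of a node is therefore at most
\[
\sum_{j=1}^J\alpha_jp_j+72V\le64(V+1)(J+1)+72V\le64(V+1)(J+3)\le\gamma_V,
\]
where the last step uses $J\le4\log_2V+5$.

\subsubsection*{Entropy analysis}
Fix $j\ge1$. Let $\bY_v$ be the received vector in segment $j$, and let $\bY^0_v=\sum_{u\ne v}h_{u,v}\bX_u+\bZ_v$ be what would be received without the slots. Let the $\bE_v$ be independent and uniform on the Voronoi cell. By \eqref{eq:good} and the maximum entropy bound, for large $n$,
\begin{equation}\label{eq:e1}
\hd(\bY^0_{\mv}+\bE_{\mv}|\bX_{\mv})-\hd(\bE_{\mv})\le Vn_j\log\Big(1+\frac1V\Big)+o(n)\le n_j .
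\end{equation}
For a cut $\mw$, with $\bH_{\mw}$ acting on each channel use,
\begin{align}
\hd(\bY^0_{\mw^C}+\bE_{\mw^C}|\bX_{\mw^C})-\hd(\bE_{\mw^C})
&\ge I(\bX_{\mw};\bH_{\mw}\bX_{\mw}+\bZ_{\mw^C}+\bE_{\mw^C})\label{eq:e2}\\
&\ge n_jC_{s_j}(\mw).\label{eq:e3}
\end{align}
Here \eqref{eq:e2} follows from the independence of the inputs and $\hd(\bE_{\mw^C})\le\hd(\bZ_{\mw^C}+\bE_{\mw^C})$. For \eqref{eq:e3}, note that the noise $\bZ_{\mw^C}+\bE_{\mw^C}$ has mean zero, and that its covariance matrix averaged over time is $(V+1)I$. Apply in every channel use the linear minimum mean square error estimator of $X_{\mw}$ designed for that covariance. The error covariance averaged over time is then
\[
\Sigma=\Big(p_j^{-1}I+\frac{\bH_{\mw}^*\bH_{\mw}}{V+1}\Big)^{-1}.
\]
By the maximum entropy bound and the concavity of $\log\det$, the conditional differential entropy of $\bX_{\mw}$ is at most $n_j\log\det(\pi e\Sigma)$. Subtracting this from $\hd(\bX_{\mw})$ gives \eqref{eq:e3}.

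It remains to account for the slots. Let $\Xi$ list all the signed deleted digits and all the link bits in segment $j$. For $j\ge2$ the list is empty. For $j=1$, each use in a slot contributes at most $2(24V)^{V-1}\le(24V)^V$ possibilities. Since $\log(24V)\le2V$ and $\tau\le(2V)^{-4}$,
\[
H(\Xi)\le2nV^2\tau\cdot V\log(24V)\le\frac n4\le\frac{n_1}2 .
\]
The difference $\bY_{\mv}-\bY^0_{\mv}$ is a function of $\Xi$. Given $\Xi$, this difference is a translation and does not affect differential entropies. Conditioning on $\Xi$ lowers a conditional differential entropy by an amount between $0$ and $H(\Xi)$. Hence replacing $\bY^0$ by $\bY$ changes the left sides of \eqref{eq:e1} and \eqref{eq:e2} by at most $H(\Xi)\le n_j/2$ each, however large the gains are. After this replacement they equal $\nu_j$ and $\phi_j(\mw)$, by \eqref{eq:dither}. Thus
\[
\nu_j\le\tfrac32n_j,\qquad \phi_j(\mw)\ge n_j\big(C_{s_j}(\mw)-\tfrac12\big),
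\]
which proves \eqref{eq:nj}. Finally, $H(O_{\mv}|D)$ is finite by \eqref{eq:dither}, since all powers are finite. \hfill$\square$

\section{Worst-Case Gaps in Power and Bandwidth}\label{sec:6}
For a given network, destination set and DMCS, let $P^*$ be the infimum of the powers $P$ for which multicasting is feasible at $(P,1)$. Let $P_{\rm cs}$ and $P_{\rm ind}$ be the infima of the powers at which \eqref{eq:cs} and \eqref{eq:ind} hold. Define
\[
\Gamma(V)=\sup\frac{P^*}{P_{\rm cs}},\qquad\Gamma_{\rm ind}(V)=\sup\frac{P^*}{P_{\rm ind}},
\]
where the suprema run over all instances with $V$ nodes for which the denominator is positive and finite. Let $\beta^*(V)$ be the least $\beta$ such that, for all instances with $V$ nodes and all $P>0$, the cut-set conditions at power $P$ imply feasibility at $(P,\beta)$. The following theorem answers the question of the introduction.

\begin{theorem}\label{thm:main}
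In the model of Section \ref{sec:2}, for every $V\ge4$,
\begin{align}
\frac{V^2}{16}-1&\le\Gamma(V)\le256\,V(V+1)\log_2(4V),\label{m1}\\
\frac{V^2}{16}-1&\le\beta^*(V)\le V(V-1),\label{m2}\\
\frac V2-2&\le\Gamma_{\rm ind}(V)\le256\,(V+1)\log_2(4V).\label{m3}
\end{align}
In particular, the worst-case power gap to the cut-set bound is $20\log_{10}V+O(\log\log V)$ dB.
\end{theorem}
\begin{IEEEproof}
The three lower bounds follow from Theorem \ref{thm:conv}, on setting $\beta=1$ or $P=1$. The upper bound in \eqref{m3} is Theorem \ref{thm:ach}. By part 1) of Lemma \ref{le:cuts}, the cut-set conditions at power $P$ imply the independent-input conditions at power $VP$. This gives the upper bound in \eqref{m1}.

For the upper bound in \eqref{m2}, divide $V(V-1)n$ channel uses equally among the ordered pairs of nodes. In the share of $(u,v)$, only $u$ transmits. It uses a capacity-achieving code of power $VP$, so its average power over the whole block is at most $P$. This realizes Example \ref{ex:links} with $c_{u,v}=\log(1+VP|h_{u,v}|^2)$. For a cut $\mw\supseteq\ms$, \eqref{eq:cs} and parts 1) and 3) of Lemma \ref{le:cuts} give
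\[
H(U_{\ms}|U_{\ms^C})\le H(U_{\mw}|U_{\mw^C})\le C_{VP}(\mw)\le\sum_{u\in\mw,\,v\in\mw^C}c_{u,v}.
\]
Lemmas \ref{le:relay} and \ref{le:outer} now give feasibility at $(P,V(V-1))$.
\end{IEEEproof}

\begin{remark}
By \eqref{m2}, no coding scheme has a worst-case bandwidth guarantee, relative to the cut-set conditions, that improves on activating one link at a time by more than a factor $16+o(1)$.
\end{remark}

\begin{remark}
The quadratic order in \eqref{m2} cannot occur with a single source and no side information. Suppose that only $U_1$ is non-constant and that \eqref{eq:cs} holds. The inputs may be taken jointly Gaussian. Since the noises are independent, every cut satisfies
\[
H(U_1)\le I(X_{\mw};Y_{\mw^C}|X_{\mw^C})\le\sum_{v\in\mw^C}I(X_{\mw};Y_v|X_{\mw^C})\qquad\text{if }1\in\mw .
\]
Start from $\mw=\{1\}$ and repeatedly add the node with the largest summand, until $\mw$ contains all destinations. Every chosen summand is at least $H(U_1)/(V-1)$. Decode-and-forward in this order, with the remaining nodes sending fixed sequences, achieves the smallest chosen summand \cite{xk,kgg}. So $\beta=V-1$ suffices.
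\end{remark}

\section{Conclusions}\label{sec:7}
For Gaussian relay networks with full-duplex single-antenna nodes, independent noises and known gains, the cut-set conditions determine the power needed to multicast correlated sources within a factor that depends only on the number of nodes. The best such factor is $V^2$ up to $O(\log V)$, and the best bandwidth factor is $\Theta(V^2)$. We have not decided whether the logarithm in \eqref{m1} and \eqref{m3} is necessary. It comes from the $J$ power levels that serve the cuts between $\tau$ and $1$. Our lower bounds use side information at the destinations and weak links of widely separated strengths. They leave open the worst-case power factor for independent messages, and for networks in which every relevant cut is large.

\appendices
\section{Proof of Lemma \ref{le:rhc}}\label{app:rhc}
Let $\rho=\sqrt{g/b}$, so that $\rho\bY'=\sqrt g\,\bT+\rho\bZ'$. Let $\kappa(\cdot|\mathbf y)$ be the density of $\bG$ given $\bY=\mathbf y$, which is positive and bounded. The density of $\bG$ given $\bT=\mathbf t$ is $p(\cdot|\mathbf t)=\E\,\kappa(\cdot|\sqrt g\,\mathbf t+\bZ)$. Define another conditional density by
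\[
\tilde p(\cdot|\mathbf y')=\E\,\kappa\big(\cdot\,\big|\,\rho\mathbf y'+\sqrt{1-\rho^2}\,\bZ\big).
\]
Since $\bY'-\bT-\bG$ is a Markov chain and relative entropy is non-negative,
\begin{equation}\label{a1}
I(\bT;\bG|\bY')\le\E\log\frac{p(\bG|\bT)}{\tilde p(\bG|\bY')}.
\end{equation}
Condition on $\bT=\mathbf t$ and $\bG=\mathbf w$, and put
\[
f(\mathbf z)=\frac{\kappa(\mathbf w|\sqrt g\,\mathbf t+\mathbf z)}{p(\mathbf w|\mathbf t)}.
\]
This is the density of the conditional law of the relay noise with respect to the standard Gaussian law. The vector $\bZ'$ is still standard Gaussian, and the ratio in \eqref{a1} equals $1/f_\rho(\bZ')$. With expectations taken over $\bZ'$,
\[
-\E\log f_\rho\le-\frac{1}{1-\rho^2}\log\E\big[f\cdot f^{-\rho^2}\big]\le\frac{\rho^2}{1-\rho^2}\,\E[f\log f].
\]
The first inequality is \eqref{eq:borell}. The second is Jensen's inequality for the probability measure with density $f$. The average of $\E[f\log f]$ over $(\mathbf t,\mathbf w)$ is $I(\bZ;\bG|\bT)=I(\bY;\bG|\bT)$, and $\rho^2/(1-\rho^2)=g/(b-g)$. \hfill$\square$

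\section{Proof of Lemma \ref{le:relay}}\label{app:relay}
Let $\phi_*$ be the minimum in the statement. Every use reads new table entries, so the triples $(X_{\mv,b},D_b,O_{\mv,b})$ are i.i.d.\ over $b$. The pair $(X_{\mv,b},D_b)$ is a function of $(M_{\mv},\Omega,O_{\mv}^{b-1})$. The chain rule therefore gives
\begin{equation}\label{b1}
H(O_d^B|M_{\mv},\Omega)\le H(O_{\mv}^B|M_{\mv},\Omega)\le B\nu .
\end{equation}
Since mutual information is non-negative, it remains to show that $H(O_d^B|M_{\ms^C},\Omega)\ge B\phi_*-o(B)$.

Run the network a second time with the same $\Omega$ and $M_{\ms^C}$, but with independent new labels in $\ms$ and independent channel randomness. Mark this run by primes. Let $\mf=(M_{\mv},X_{\mv}^B,D^B,O_{\mv}^B)$ be the record of the first run. We have $\Pr(O_d'^B=O_d^B|\mf,\Omega)=p(O_d^B|M_{\ms^C},\Omega)$, so Jensen's inequality gives
\begin{equation}\label{b2}
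H(O_d^B|M_{\ms^C},\Omega)\ge\E\big[-\log\Pr(O_d'^B=O_d^B|\mf)\big].
\end{equation}
Given $\mf$, the entries not read in the first run are still independent, with their original distributions.

For $1\le b\le B+1$, let
\[
\mw_b=\big\{v:(M_v',O_v'^{\,b-1})\ne(M_v,O_v^{b-1})\big\}.
\]
These sets increase with $b$. Given $\mf$, we have $\mw_1=\ms$ except with probability at most $V/L$. The event $O_d'^B=O_d^B$ is the event $d\notin\mw_{B+1}$. In use $b$ of the second run, the nodes outside $\mw_b$ repeat their inputs from the first run, and the nodes in $\mw_b$ read unused entries. Hence, given $\mf$ and the past of the second run, the probability that $\mw_{b+1}=\mw_b$ is $e^{-\imath_b(\mw_b)}$, where
\[
\imath_b(\mw)=-\log p(O_{\mw^C,b}|X_{\mw^C,b},D_b).
\]
For fixed $\mw$, these variables are i.i.d., non-negative and of finite mean $\phi(\mw)$. Put
\[
\xi=\max_{\mw}\ \max_{b\le B}\Big|\sum_{t\le b}\big(\imath_t(\mw)-\phi(\mw)\big)\Big| .
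\]
By the strong law of large numbers, $\xi/B\to0$ almost surely. Also, $\xi/B$ is dominated by a finite sum of sample means of integrable variables, so it is uniformly integrable. Thus $\E\xi=o(B)$.

There are at most $(B+1)^V$ increasing sequences with $\mw_1=\ms$ and $d\notin\mw_{B+1}$. For each of them, the uses with $\mw_{b+1}=\mw_b$ form at most $V$ intervals of total length at least $B-V$, and $\mw_b$ is constant on each interval. The conditional probability of the sequence is therefore at most $\exp(-(B-V)\phi_*+2V\xi)$. Since $L\ge e^{B\phi_*}$,
\[
\Pr(O_d'^B=O_d^B|\mf)\le\frac VL+(B+1)^Ve^{-(B-V)\phi_*+2V\xi}\le2(B+1)^Ve^{-(B-V)\phi_*+2V\xi}.
\]
Substituting in \eqref{b2} gives $H(O_d^B|M_{\ms^C},\Omega)\ge B\phi_*-o(B)$. Subtracting \eqref{b1} proves the lemma. \hfill$\square$

\section{Proof of Lemma \ref{le:outer}}\label{app:outer}
Fix $\beta''>\beta'>\beta$. There are finitely many pairs $(\ms,d)$, so for small $\delta$ the protocol satisfies
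\begin{equation}\label{c1}
H(U_{\ms}|U_{\ms^C})<\frac{\beta'}{r_0}\,I(M_{\ms};G_d,\Omega|M_{\ms^C})
\end{equation}
whenever the left side is positive. Replace $(G_d,\Omega)$ by a finite quantization $\bar G_d$ that is fine enough to preserve \eqref{c1}.

Repeat the protocol $\ell=\lceil\beta'k/r_0\rceil$ times, with independent common randomness each time. For every node $v$ and every sequence $u_v^k$, draw an independent uniform label sequence $M_v^\ell(u_v^k)$. Node $v$ uses the sequence assigned to its source block. Destination $d$ looks for a unique strongly typical $u_{\mv}^k$ that agrees with its own source block and whose label sequences are jointly typical with $\bar G_d^\ell$.

The true block passes this test with probability tending to one. Consider the typical candidates that differ from it exactly at the nodes of a non-empty set $\ms\subseteq\mv\setminus\{d\}$. If $H(U_{\ms}|U_{\ms^C})=0$, there are none, because a strongly typical block contains no symbol of probability zero. Otherwise there are at most $e^{k(H(U_{\ms}|U_{\ms^C})+\eta)}$ of them, where $\eta$ can be made arbitrarily small. Their label sequences in $\ms$ are independent of those used, so each candidate passes with probability at most $e^{-\ell(I(M_{\ms};\bar G_d|M_{\ms^C})-\eta)}$. By \eqref{c1}, the error probability vanishes.

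Averaged over the random code, the $\ell$ repetitions are i.i.d. By the law of large numbers, the probability that some node spends more energy than $\lceil\beta''k\rceil P$ tends to zero. Let a node fall silent if it is about to exceed this amount, and pad the code with silent uses to length $\lceil\beta''k\rceil$. The power constraint now holds for every realization, and the average error probability still vanishes. Fixing a good realization of the label sequences and of the common randomness gives a deterministic code. Hence multicasting is feasible at $(P,\beta'')$ for every $\beta''>\beta$, and so at $(P,\beta)$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{tuncel} E. Tuncel, ``Slepian-Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 4, 2006.
\bibitem{gunduz} D. G\"und\"uz, E. Erkip, A. Goldsmith, and H. V. Poor, ``Source and channel coding for correlated sources over multiuser channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 9, 2009.
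\bibitem{ya} M. H. Yassaee and M. R. Aref, ``Slepian-Wolf coding over cooperative relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 6, 2011; arXiv:0910.3509.
\bibitem{adt} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 4, 2011; arXiv:0906.5394.
\bibitem{nnc} S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 5, 2011; arXiv:1002.3188.
\bibitem{od} A. \"Ozg\"ur and S. N. Diggavi, ``Approximately achieving Gaussian relay network capacity with lattice-based QMF codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 12, 2013.
\bibitem{co} T. A. Courtade and A. \"Ozg\"ur, ``Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cutset bound plausible?'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.
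\bibitem{wo} X. Wu and A. \"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, 2018; arXiv:1606.01374.
\bibitem{koe} R. Kolte, A. \"Ozg\"ur, and A. El Gamal, ``Capacity approximations for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 9, 2015; arXiv:1407.3841.
\bibitem{nd} U. Niesen and S. N. Diggavi, ``The approximate capacity of the Gaussian $N$-relay diamond network,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 2, 2013; arXiv:1008.3813.
\bibitem{schein} B. Schein, ``Distributed coordination in network information theory,'' Ph.D. dissertation, Massachusetts Institute of Technology, 2001.
\bibitem{lo} J. Liu and A. \"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' arXiv:1811.11303.
\bibitem{bpt} G. Bresler, A. Parekh, and D. N. C. Tse, ``The approximate capacity of the many-to-one and one-to-many Gaussian interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 9, 2010.
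\bibitem{zf92} R. Zamir and M. Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol. 38, no. 2, 1992.
\bibitem{zf96} R. Zamir and M. Feder, ``On lattice quantization noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 4, 1996.
\bibitem{borell} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol. 180, 1982.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
\bibitem{xk} L.-L. Xie and P. R. Kumar, ``An achievable rate for the multiple-level relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
\bibitem{kgg} G. Kramer, M. Gastpar, and P. Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 9, 2005.
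\end{thebibliography}
\end{document}
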